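# Open-Loop Planning between Optimism and Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study budgeted planning over sequences of actions in a discounted environment. Optimistic planners are fast when few sequences are near-optimal, and random search is fast when many are. Bubeck and Munos (2010) asked whether both can be beaten in the intermediate cases. We show that they can, and we determine the optimal rate. Where optimism gives simple regret $n^{-\min(1/2,\,1/d)}$ and random search gives $n^{-\min(1/2,\,1/\beta)}$, the optimal regret is $n^{-\min(1/2,\,1/d+1/\beta)}$ up to logarithmic factors. More generally, we prove matching upper and lower bounds for every noise level and every possible decay of the proportion of near-optimal sequences. One planner attains all of them in near-linear time, without knowing the noise level or the decay.

## 1 Introduction

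A planner is given a simulator of a Markov Decision Process with $K\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. It may call the simulator $n$ times and must then recommend what to do. In *open-loop planning* the candidates are fixed sequences of actions, which is no restriction when transitions are deterministic. We write $D=\log K/\log(1/\gamma)$.

The optimistic approach starts with `OPD` [7] for noiseless systems. If about $\kappa^h$ sequences of length $h$ are near-optimal, its regret is of order $n^{-1/d}$, where $d=\log\kappa/\log(1/\gamma)$. Bubeck and Munos [3] treated noisy rewards with `OLOP`, whose regret exponent is $\min(1/2,1/d)$, and showed that $\min(1/2,1/D)$ is optimal in the worst case. `KL-OLOP` [10] keeps the exponent of `OLOP` with tighter confidence bounds and a faster implementation. `PlaTγPOOS` [2] also adapts to unknown reward and noise ranges.

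The second approach ignores the tree: it draws sequences at random and treats them as the arms of a bandit. Call an environment *regular* if the proportion of $\varepsilon$-optimal sequences is of order $\varepsilon^\beta$ at every scale, in which case $d+\beta=D$. There `UCB-AIR` [13] has exponent $\min(1/2,1/(1+\beta))$, which beats `OLOP` when $\kappa$ is large.

This comparison led to two questions in [3]. Can one match `UCB-AIR` without knowing $\kappa$? Can one beat both algorithms in the intermediate range $1/\gamma^2<\kappa<\gamma K$? Later work on infinitely many arms [4, 11] adapts to $\beta$ and raises the exponent to $\min(1/2,1/\beta)$. This in effect answers the first question and strengthens the baseline for the second. To our knowledge, no planner was known to improve on the better of the two approaches, and the optimal rate was unknown.

Volumes of near-optimal sets also appear in instance-dependent bounds for Lipschitz optimisation [1, 12, 14], and in the analysis of random search in that setting [6]. There a query returns only the value of a point. In planning, sequences with a common prefix share rewards, which changes the rates.

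**Contributions.**

- First, we give a planner, `SIEVE`, whose exponent on regular environments is $\min(1/2,1/d+1/\beta)$, and we prove that this is optimal. It beats `OLOP` and `UCB-AIR` on the whole intermediate range. It beats every earlier entry of Table 1 when $d,\beta>2$, or when $d,\beta>0$ in the noiseless case.
- Second, we drop regularity. We give a formula for the sample complexity in terms of the proportions of near-optimal sequences at all scales, with matching bounds for every possible sequence of proportions.
- Third, we show that no deterministic planner improves on the exponent $1/d$, and that the randomisation in `SIEVE` can be implemented with $O(Kn)$ operations.

**Table 1.** Exponent $e$ of the regret $\tilde O(n^{-e})$ on regular environments.

| Method | Noisy rewards | Noiseless rewards |
|---|---|---|
| Optimistic planning [2, 3, 7, 10] | $\min(1/2,\,1/d)$ | $1/d$ |
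| Random sequences [4, 11] | $\min(1/2,\,1/\beta)$ | $1/\beta$ |
| `SIEVE`, and our lower bound | $\min(1/2,\,1/d+1/\beta)$ | $1/d+1/\beta$ |

Section 2 presents `SIEVE`, Section 3 states the bounds, and Section 4 gives the implementation. Sections 5 and 6 prove the two theorems. The remaining proofs are in the Supplementary Material.

**Notations.** Let $A=\{0,\dots,K-1\}$, let $a_{1:t}$ be the prefix of length $t$ of a sequence $a$, and let $U$ be the uniform measure on $A^\infty$. An *episode* plays some $a\in A^h$, costs $h$ calls, and returns rewards $Y_1,\dots,Y_h$ with $\mathbb E Y_t=\mu(a_{1:t})$. Given its sequence, an episode is independent of the past. Rewards within an episode may be dependent. The environment has *noise range* $b\in[0,1]$ if each $Y_t$ lies in an interval of length $b$ determined by $a_{1:t}$. The setting of [3] is $b=1$, and that of [7] is $b=0$.

For finite or infinite $a$, let $u(a)=\sum_{t\le|a|}\gamma^t\mu(a_{1:t})$. Set $V(a)=\max_{x\in aA^\infty}u(x)$, $V=V(\emptyset)$ and $\Delta(x)=V-u(x)$. With $w_h=\gamma^{h+1}/(1-\gamma)$, every $x\in A^\infty$ satisfies
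$$0\le u(x)-u(x_{1:h})\le w_h. \tag{1}$$

A planner returns a nonempty finite sequence $\hat a$. Its *simple regret* is $r_n=V-V(\hat a_1)$, and its *plan regret* is $R_n=V-u(\hat a)\ge r_n$. We prove upper bounds for $R_n$ and minimax lower bounds for $r_n$, so both apply to either notion.

## 2 Sieving a Random Population

### 2.1 General structure

`SIEVE` draws a random population of sequences, possibly far larger than the budget. It removes the bad ones depth by depth and pays only for distinct prefixes. Its only parameter is a look-ahead depth $L\ge 1$. Let
$$\Lambda=\lceil L\log(4K/\gamma)\rceil,\qquad B=\Big\lfloor \frac{n}{2(L+1)^2}\Big\rfloor .$$
We assume $B\ge L$; otherwise any plan is returned.

**Algorithm 1: `Prune`$(N,\sigma)$, with budget $B$**

1. Draw a population $S_0$ of $N$ independent sequences from $U$.
2. For each round $h=1,\dots,L$:
   - (a) Stop the loop if step (b) would exceed the remaining budget.
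   - (b) For each $1\le t\le h$ and each distinct $a\in\{x_{1:t}:x\in S_{h-1}\}$, play $a$ in
   $$m_{t,h}=\big\lceil L\Lambda\sigma^2\gamma^{2t}/w_h^2\big\rceil$$
   fresh episodes. Let $\hat\mu_h(a)$ be the average of their last rewards.
   - (c) Set $\hat u_h(x)=\sum_{t\le h}\gamma^t\hat\mu_h(x_{1:t})$ and
   $$S_h=\{x\in S_{h-1}:\hat u_h(x)\ge\max\nolimits_{y\in S_{h-1}}\hat u_h(y)-3w_h\}.$$
3. Return the first $L$ actions of a uniformly chosen survivor.

**Algorithm 2: `SIEVE`**

1. For all $0\le i,j\le L$, run `Prune`$(\Lambda K^j,\gamma^i)$.
2. Play each returned plan in $\lfloor B/L\rfloor$ fresh episodes.
3. Return the plan with the highest average discounted return.

The total cost is at most $2(L+1)^2B\le n$.

Several ingredients are standard. Successive elimination is from [5], and is applied to a random grid in [14]. Sampling depth $t$ in proportion to $\gamma^{2t}$ follows [2, 3], and the final comparison of candidates follows [2]. Geometric grids of population sizes are used in [8, 11]. The improvement comes from bounding the number of surviving prefixes in two ways at once.

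### 2.2 Why the exponents add

Here is the heuristic for a regular noiseless environment. A population of about $\varepsilon^{-\beta}$ sequences contains an $\varepsilon$-optimal one. Consider the round with accuracy $\eta\ge\varepsilon$.

The survivors have at most about $\eta^{-d}$ distinct prefixes, since all these prefixes are near-optimal. There are also only about $(\eta/\varepsilon)^\beta$ survivors. As $\eta$ decreases, the first count grows and the second shrinks.

Optimistic planning pays the largest value of the first count, $\varepsilon^{-d}$. Random search pays the largest value of the second, $\varepsilon^{-\beta}$. `Prune` pays the value at which they cross, which is $\varepsilon^{-d\beta/(d+\beta)}$.

## 3 Sample complexity

The *profile* of an environment is the sequence
$$p_h=U\{x:\Delta(x)\le w_h\}.$$
It is non-increasing and equals $1$ for $h\le0$. By (1), $p_h\ge K^{-h}$ for $h\ge 0$. We call any sequence with these three properties a profile.

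Throughout, $k$ is the smallest integer with $\gamma^{k-1}<(1-\gamma)/8$, so that $\gamma^{-k}\ge1+7/\gamma$. The branching factor $\kappa$ of [3] is the growth rate of the number of $a\in A^h$ with $V-V(a)\le2w_h$. By (1) this number lies between $K^hp_h$ and $K^hp_{h-k}$. Hence
$$\kappa=\gamma^{-d}=\limsup_{h\to\infty}\,(K^hp_h)^{1/h}.$$

For a target depth $H$ and $0\le t\le h\le H$, define
$$M_{t,h}=\min\Big\{\frac{p_h}{p_H},\ \min_{t\le s\le h}K^sp_s\Big\},\qquad \Phi_{t,h}=\max\{1,\ b^2\gamma^{2(t-h)}\},$$
$$C_H(p,b)=\max_{0\le t\le h\le H}M_{t,h}\,\Phi_{t,h}.$$
Informally, $M_{t,h}$ nodes of depth $t$ must be compared at accuracy $w_h$, and each needs $\Phi_{t,h}$ samples. Without the ratio $p_h/p_H$, the formula gives back the optimistic rates.

**Theorem 1 (Upper bound).** *There is a constant $c$, depending only on $K$ and $\gamma$, with the following property. In any environment with profile $p$ and noise range $b$, and for any $1\le H\le L$ with $n\ge cL^8C_H(p,b)$, `SIEVE` satisfies $\mathbb E R_n\le12w_H$.*

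Let $\mathcal E(p,b)$ be the set of environments with noise range $b$ whose profile $p'$ agrees with $p$ up to constants:
$$K^{-2}p_s\le p'_s\le K^2p_{s-k}\qquad\text{for all }s\ge0. \tag{2}$$

**Theorem 2 (Lower bound).** *Let $p$ be any profile, $b\in[0,1]$, $H\ge1$ and $n\le C_H(p,b)/4$. For every planner, some environment in $\mathcal E(p,b)$ has $\mathbb E r_n\ge\gamma^{H+2}/32$.*

All our lower bounds use deterministic transitions. They hold even if the planner knows $p$ and $b$ and may query any node of the tree at unit cost.

By Lemma 1 below, (2) implies $C_H(p',b)\le K^{k+4}C_H(p,b)$. So $C_H(p,b)$ is the budget needed for regret of order $\gamma^H$ on $\mathcal E(p,b)$, up to a constant factor in the regret and a factor $O(H^8)$ in the budget.

We now turn to power laws, and fix $L=\lceil\log^2n\rceil$ for the rest of this section. For $0\le d\le D$ and $D-d\le\beta\le D$, let
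$$\rho(d,\beta)=\begin{cases}\beta d/D&\text{if } b=0,\\[2pt] 2&\text{if } b>0\text{ and } d\le2,\\[2pt] \max\{\beta d/D,\ 2+(1-2/d)(\beta+d-D)\}&\text{if } b>0\text{ and } d>2.\end{cases}$$

**Corollary 1 (Optimal exponents).** *Fix such $d$ and $\beta$, a noise range $b$, and $Q\ge K^{k+2}$. Suppose that $\rho=\rho(d,\beta)>0$. Over the environments with noise range $b$ and*
$$Q^{-1}\gamma^{\beta h}\le p_h\le Q\gamma^{(D-d)h}\qquad\text{for all }h\ge0,$$
*`SIEVE` has $\sup\mathbb E R_n=\tilde O(n^{-1/\rho})$, and every planner has $\sup\mathbb E r_n=\Omega(n^{-1/\rho})$.*

When $\beta=D$ the lower constraint on $p_h$ is void. The corollary then says that the optimistic exponents are optimal if only an upper bound on $\kappa$ is assumed.

When $\beta=D-d$ we obtain the regular environments and the last row of Table 1, which settles the question of [3]. For example, with $K=5$, $\gamma=0.8$ and $\kappa=\sqrt5$, the best earlier exponent for noisy rewards is about $0.28$ and the optimal one is $1/2$.

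The gain persists along a subsequence of budgets without any regularity.

**Corollary 2 (Arbitrary environments).** *Fix any environment with $\kappa=\gamma^{-d}$, and let $\rho^*=\rho(d,D-d)$. For every $\delta>0$, `SIEVE` has $\mathbb E R_n\le n^{-1/(\rho^*+\delta)}$ for infinitely many $n$.*

Since $\rho^*\le\max(2,D/4)$, when $D\ge8$ every environment is solved infinitely often at nearly the fourth power of the worst-case rate $n^{-1/D}$.

Two further lower bounds complete the picture. The first gives regret $\Omega(n^{-1/d})$ on regular environments for each of the optimistic planners above, when its ties are broken by a fixed rule.

**Proposition 1 (Randomisation is necessary).** *Let $p$ be a profile, $H\ge1$ and $n\le K^Hp_H/2$. For every deterministic planner, some environment in $\mathcal E(p,0)$ has $r_n\ge\gamma^{H+1}/8$.*

The second shows that the exponent $1/d+1/\beta$ cannot be improved even when the environment is fixed before the budget.

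**Proposition 2 (A single hard environment).** *Let $0<\beta<D$ and $d=D-\beta$. For every planner there is a noiseless environment with $\gamma^{\beta h}\le p_h\le2K\gamma^{\beta h}$ for all $h\ge0$, in which $\limsup_n n^{1/d+1/\beta}\,\mathbb E R_n>0$.*

## 4 Time and memory complexity

A population can have $\Lambda K^L$ members, so it cannot be written down. Like the lazy planner of [10], we store only the part of the tree in use and complete a leaf with uniformly drawn actions. In addition, each leaf stores the number of survivors passing through it.

Initially the root has count $N$. At the start of a round, each leaf splits its count among its $K$ children by a uniform multinomial draw, and children with count zero are discarded. Steps (a)–(c) run on this tree. Eliminated leaves are then deleted, together with ancestors left without descendants. To return a plan, we pick a leaf with probability proportional to its count and extend it uniformly to length $L$.

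**Property 1 (Consistency and complexity).** *This implementation has the same law of queries and output as Algorithm 2. It uses $O(Kn)$ arithmetic operations, multinomial draws and memory cells.*

*Proof.* Rounds $1,\dots,h-1$ depend on the population only through the first $h-1$ actions of its members. Given these actions and the rewards observed, all later actions are independent and uniform. The splits and the final extension therefore have the correct conditional laws.

An executed round handles each stored node $O(1)$ times and plays each non-root node at least once. A split creates at most $K$ children of a node that is either the root or was played in the previous round. Each run therefore takes $O(KB+L)=O(KB)$ operations, and there are $(L+1)^2$ runs. ∎

## 5 Proof of Theorem 1

We first show that shifting the profile by $k$ scales costs only a constant factor.

**Lemma 1 (Shift).** *Let $0\le t\le h\le H$ and $Q\ge1$. Suppose that $W\le K^t$, that $W\le Qp_{h-k}/p_H$, and that $W\le QK^sp_{s-k}$ for all $t\le s\le h$. Then $W\Phi_{t,h}\le QK^kC_H(p,b)$.*

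*Proof.* If $t\ge k$, then $W\le QK^kM_{t-k,h-k}$ and $\Phi_{t,h}=\Phi_{t-k,h-k}$. If $t<k$, then $W\le K^k$ and $\Phi_{t,h}\le\Phi_{0,H}\le C_H(p,b)$, because $M_{0,H}=1$. ∎

Taking for $W$ the quantity $M_{t,h}$ of the profile $p'$, with $Q=K^4$, gives the inequality stated after Theorem 2.

Write $C_H=C_H(p,b)$. We follow one run of `Prune`. Choose $j=\lceil\log_K(1/p_H)\rceil\le H$, and let $i$ be the largest integer in $[0,L]$ with $\gamma^i\ge b$. Then $N=\Lambda K^j$ and $\sigma=\gamma^i$ satisfy
$$\Lambda\le Np_H\le K\Lambda,\qquad b\le\sigma\le\max(b/\gamma,\ \gamma^L). \tag{3}$$

**Lemma 2 (Good event).** *With probability at least $1-\gamma^L$, all of the following hold in this run:*

1. *some $x\in S_0$ has $\Delta(x)\le w_H$;*
2. *for each $s\le H$, at most $3Np_s$ members of $S_0$ have $\Delta\le w_s$;*
3. *in each executed round $h$, every $x\in S_{h-1}$ has $|\hat u_h(x)-u(x_{1:h})|\le w_h$.*

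*Proof.* Item 1 fails with probability at most $e^{-Np_H}\le e^{-\Lambda}$.

Item 2 is trivial for $s<0$. For $0\le s\le H$ the count is binomial with mean $Np_s\ge\Lambda$. By Chernoff's bound it exceeds three times its mean with probability at most $(e^2/27)^\Lambda\le e^{-\Lambda}$.

Item 3 is trivial if $b=0$. Otherwise, condition on the population and on the earlier rounds, and fix a prefix of length $h$. The rewards entering its estimate come from distinct episodes, so they are independent. The squared ranges of their contributions sum to at most
$$b^2\sum_{t\le h}\gamma^{2t}/m_{t,h}\le w_h^2/\Lambda.$$
Hoeffding's inequality bounds the failure probability by $2e^{-2\Lambda}$. There are at most $L$ rounds, with at most $K^L$ such prefixes in each.

The total failure probability is at most $(L+2+2LK^L)e^{-\Lambda}\le(4K)^Le^{-\Lambda}\le\gamma^L$. ∎

**Lemma 3 (Quality of survivors).** *On the good event, if round $h$ is executed, then every $y\in S_h$ has $\Delta(y)\le w_H+6w_h$.*

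*Proof.* Let $x^\circ$ maximise $u$ over $S_0$, so that $\Delta(x^\circ)\le w_H$. By (1) and item 3, every $x\in S_{h-1}$ satisfies
$$u(x)-2w_h\le\hat u_h(x)\le u(x)+w_h.$$
If $x^\circ\in S_{h-1}$, then every $y\in S_{h-1}$ has
$$\hat u_h(x^\circ)\ge u(y)-2w_h\ge\hat u_h(y)-3w_h.$$
By induction $x^\circ$ is never removed. For $y\in S_h$ we conclude that
$$u(y)\ge\hat u_h(y)-w_h\ge\hat u_h(x^\circ)-4w_h\ge u(x^\circ)-6w_h.\qquad∎$$

**Lemma 4 (Width of the surviving tree).** *On the good event, let $1\le t\le h\le H$ and suppose that the rounds before $h$ were executed. Let $W_{t,h}$ be the number of distinct prefixes of length $t$ in $S_{h-1}$. Then*
$$W_{t,h}\Phi_{t,h}\le3K^{k+1}\Lambda C_H.$$

*Proof.* Every member of $S_{h-1}$ has $\Delta\le7w_{h-1}=7w_h/\gamma$. This follows from Lemma 3 for $h\ge2$, and from $\Delta\le w_0$ for $h=1$. We use it twice.

First, $7w_h/\gamma\le w_{h-k}$. Item 2 and (3) then give
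$$W_{t,h}\le|S_{h-1}|\le3Np_{h-k}\le3K\Lambda\,p_{h-k}/p_H.$$

Second, let $t\le s\le h$. By (1), any infinite sequence sharing its first $s$ actions with a member of $S_{h-1}$ has $\Delta\le7w_h/\gamma+w_s\le w_{s-k}$. These sequences have measure $W_{s,h}K^{-s}$, so
$$W_{t,h}\le W_{s,h}\le K^sp_{s-k}.$$

Since also $W_{t,h}\le K^t$, Lemma 1 applies with $Q=3K\Lambda$. ∎

We can now conclude. The constants $c_1,c_2$ below depend only on $K$ and $\gamma$. By (3), $\sigma^2\gamma^{2(t-h)}\le\gamma^{-2}\Phi_{t,h}$, so $m_{t,h}\le c_1L\Lambda\Phi_{t,h}$. Under the hypotheses of Lemma 4, and since $\Lambda=O(L)$, round $h$ costs
$$\sum_{t\le h}t\,m_{t,h}W_{t,h}\le c_2L^5C_H.$$

Choose $c$ large enough that $B\ge c_2L^6C_H$ and $\lfloor B/L\rfloor\ge\Lambda C_H$. By induction, rounds $1,\dots,H$ are all executed on the good event. The returned survivor then belongs to $S_H$. By Lemma 3 and (1), the returned plan has value at least $V-7w_H-w_L\ge V-8w_H$.

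In the final comparison, the discounted return of a given plan lies in an interval of length $bw_0$, and each plan is played at least $\Lambda b^2\gamma^{-2H}$ times. By Hoeffding's inequality, all the averages are within $w_H=\gamma^Hw_0$ of their means, except with probability at most $2(L+1)^2e^{-2\Lambda}\le\gamma^L$.

Hence $R_n\le10w_H$ with probability at least $1-2\gamma^L$. Since $R_n\le w_0$ always, $\mathbb E R_n\le10w_H+2w_L\le12w_H$. ∎

## 6 Proof of Theorem 2

We hide one slightly better node among many identical ones, as in the worst-case bound of [3]. The difficulty is to do so while matching an arbitrary profile at every scale. We control the profile by punishing wrong actions after a delay, and by adding decoy branches that are almost optimal but carry no information.

### 6.1 Rounding the profile

Let $\ell_s=\lfloor\log_K(1/p_s)\rfloor$. This sequence is non-decreasing, with $0\le\ell_s\le s$ and $p_s\le K^{-\ell_s}<Kp_s$. We use the convention $\gamma^\infty=w_\infty=0$.

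**Lemma 5 (Checking a profile).** *Suppose that $\lambda:A^\infty\to\{0,1,\dots,\infty\}$ satisfies*
$$\gamma^{\lambda+2}/8\le\Delta\le w_\lambda,\qquad K^{-\ell_s-2}\le U\{\lambda>s\}\le2K^{-\ell_s}\quad\text{for all }s\ge0.$$
*Then the profile of the environment satisfies (2).*

*Proof.* The choice of $k$ gives $w_s<\gamma^{s-k+2}/8$. Therefore
$$\{\lambda>s\}\subset\{\Delta\le w_s\}\subset\{\lambda>s-k\}.$$
Take measures and use $2K\le K^2$. For $s<k$ the upper bound in (2) is trivial. ∎

Let $(t,h)$ attain the maximum defining $C_H$ for the rounded profile $(K^{-\ell_s})_s$. Set $\Phi=\Phi_{t,h}$ and
$$\nu=\min\Big\{\ell_H-\ell_h,\ \min_{t\le s\le h}(s-\ell_s)\Big\}. \tag{4}$$
Then $0\le\nu\le t$. Rounding decreases each $M_{t,h}$ by a factor of at most $K$, so
$$4n\le C_H(p,b)\le K^{\nu+1}\Phi. \tag{5}$$

We may assume that $t\le\ell_H$. Otherwise replace $t$ by $\ell_H$. This does not decrease $\Phi$, and it does not decrease $\nu$, because $s-\ell_s\ge\ell_H-\ell_h$ for $\ell_H\le s\le h$.

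### 6.2 The environments

Write a node of depth at least two as $\alpha\omega y$, where $\alpha,\omega\in A$ and $y\in A^s$ for some $s\ge0$. Define the increasing sets
$$J_s=\big\{1,\dots,\max(\ell_s,\min(s,\ell_H))\big\}\setminus\{t-\nu+1,\dots,t\}\ \subset\{1,\dots,s\}.$$

The base reward $g$ is $0$ at depth one, and is otherwise given by the following table.

| | $s=0$ | $s\ge1$ |
|---|---|---|
| Main branch, $\omega=0$ | $0$ | $\frac14\mathbf 1\{y_j=0\text{ for all }j\in J_s\}$ |
| Decoy branch, $\omega\ne0$ | $(\gamma^h-\gamma^H)/8$ | $\frac14\mathbf 1\{y_j=0\text{ for all }j\le\ell_s\}$ |

In the *reference environment*, a query at $a$ returns $g(a)+b\xi/2$, where $\xi$ is a fresh Bernoulli variable with parameter $1/2$.

The *candidates* are the $K^{\nu+1}$ nodes $\alpha\,0\,0^{t-\nu}z$ with $\alpha\in A$ and $z\in A^\nu$. They have depth $t+2$. For a candidate $v$, the environment $E_v$ differs from the reference only at $v$, whose mean reward is raised by $\gamma^{h-t}/8$ as follows:

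- If $b\ge\gamma^{h-t}$, the parameter of $\xi$ at $v$ becomes $1/2+\theta$, with $\theta=\gamma^{h-t}/(4b)\le1/4$.
- If $b<\gamma^{h-t}$, the constant $\gamma^{h-t}/8$ is added to $g(v)$.

All rewards lie in $[0,1]$, and the noise range is at most $b$.

For $x=\alpha\omega y\in A^\infty$, let $\tau$ be the first $s\ge1$ at which the indicator in the table vanishes, with $\tau=\infty$ if there is none. The indicator stays zero afterwards. Summing the rewards in $E_v$ gives
$$\Delta(x)=\frac{w_{\tau+1}}4+\begin{cases}0&\text{if $x$ passes through $v$,}\\ \gamma^{h+2}/8&\text{for other $x$ with $\omega=0$,}\\ \gamma^{H+2}/8&\text{if $\omega\neq0$.}\end{cases} \tag{6}$$

**Lemma 6 (The profile is preserved).** *Every $E_v$ belongs to $\mathcal E(p,b)$.*

*Proof.* In the three cases of (6), let $\lambda$ be $\tau$, $\min(\tau,h)$ and $\min(\tau,H)$ respectively. The first condition of Lemma 5 follows from (6). We compute the contribution of each case to $U\{\lambda>s\}$.

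*Sequences through $v$.* Passing through $v$ with $\tau>s$ fixes $\alpha$, $\omega$ and at least $y_1,\dots,y_{\ell_s}$. The contribution is at most $K^{-\ell_s-2}$. Equality holds for $s\ge H$, because then $\ell_s\ge\ell_H\ge t$.

*Other main sequences.* They contribute nothing for $s\ge h$, and at most $K^{-1-|J_s|}$ for $s<h$. In the latter case (4) gives $|J_s|\ge\ell_s$:

- If $s\le t$, then $|J_s|=\min(s,t-\nu)$, and $t-\nu\ge\ell_t\ge\ell_s$.
- If $t<s<h$, then $|J_s|=\min(s,\ell_H)-\nu$, with $s-\nu\ge\ell_s$ and $\ell_H-\nu\ge\ell_h\ge\ell_s$.

*Decoys.* They contribute exactly $(1-1/K)K^{-\ell_s}$ for $s<H$, and nothing for $s\ge H$.

The total is at most $2K^{-\ell_s}$. It is at least $K^{-\ell_s-2}$, by the decoys when $s<H$ and by the sequences through $v$ when $s\ge H$. ∎

### 6.3 Finding the candidate

Let $P_0$ and $P_v$ be the laws of the interaction and recommendation in the reference environment and in $E_v$.

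**Lemma 7 (Indistinguishability).** *The average over candidates $v$ of the total variation distance $\mathrm{TV}(P_0,P_v)$ is at most $1/4$.*

*Proof.* Let $T_v$ be the number of queries at $v$. By (5), the average of $\mathbb E_0T_v$ is at most $nK^{-\nu-1}\le\Phi/4$.

Suppose that $b\ge\gamma^{h-t}$. The Kullback–Leibler divergence of one query at $v$ is
$$-\tfrac12\log(1-4\theta^2)\le\frac{8\theta^2}3=\frac1{6\Phi}.$$
The chain rule [9, Lemma 15.1] gives $\mathrm{KL}(P_0,P_v)\le\mathbb E_0T_v/(6\Phi)$. By Pinsker's and Jensen's inequalities, the average distance is at most $1/\sqrt{48}$.

Suppose that $b<\gamma^{h-t}$, so that $\Phi=1$. The two interactions can be coupled to agree until $v$ is queried. Hence $\mathrm{TV}(P_0,P_v)\le\mathbb E_0T_v$, whose average is at most $1/4$. ∎

Each first action begins equally many candidates, so the average of $P_0(\hat a_1=v_1)$ is $1/K\le1/2$. By Lemma 7, some $v$ has $P_v(\hat a_1\ne v_1)\ge1/4$. By (6), any first action other than $v_1$ has simple regret at least $\gamma^{H+2}/8$ in $E_v$. Together with Lemma 6, this proves the theorem. ∎

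## 7 Conclusion

We determined the sample complexity of open-loop planning for every profile of near-optimal sequences and every noise range, up to logarithmic factors. On regular environments the exponents of optimism and of random search add, up to the limit $1/2$ imposed by noise. This settles the intermediate case raised in [3].

We have not optimised the factor $L^8$ or the constants, which grow quickly as $\gamma\to1$, and we make no claim about performance at small budgets. We do not know whether `OLOP` with random tie-breaking attains the same rates.

## References

1. F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS, 2021.
2. P. Bartlett, V. Gabillon, J. Healey, M. Valko. Scale-free adaptive planning for deterministic dynamics & discounted rewards. ICML, 2019.
3. S. Bubeck, R. Munos. Open loop optimistic planning. COLT, 2010.
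4. A. Carpentier, M. Valko. Simple regret for infinitely many armed bandits. ICML, 2015.
5. E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
6. C. Han, Y. Feng, T. Wang. From random search to bandit learning in metric measure spaces. arXiv preprint, 2023.
7. J.-F. Hren, R. Munos. Optimistic planning of deterministic systems. EWRL, 2008.
8. J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
9. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
10. E. Leurent, O.-A. Maillard. Practical open-loop optimistic planning. ECML PKDD, 2019.
11. L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
12. M. Potfer, V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.
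13. Y. Wang, J.-Y. Audibert, R. Munos. Algorithms for infinitely many-armed bandits. NeurIPS, 2008.
14. Y. Wang, S. Balakrishnan, A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. NeurIPS, 2018.

# Supplementary Material

## A Proofs of the corollaries

On the triangle $0\le x\le y\le1$, let
$$F(x,y)=\min\{dx,\ \beta-(D-d)y\}+2(y-x)\mathbf 1\{b>0\}.$$

**Lemma 8 (The exponent).** *The maximum of $F$ is $\rho(d,\beta)$.*

*Proof.* In all cases $F(\beta/D,\beta/D)=\beta d/D$.

Suppose that $b=0$. Bound the minimum by the average of its arguments with weights $1-d/D$ and $d/D$. Since $x\le y$, this gives $F\le\beta d/D$.

Suppose that $b>0$ and $d\le2$. Then $F\le(d-2)x+2y\le2=F(0,1)$.

Suppose that $b>0$ and $d>2$. For $y\le\beta/D$ we have $F\le(d-2)x+2y\le dy\le\beta d/D$. For $y\ge\beta/D$, the weights $2/d$ and $1-2/d$ give
$$F\le(1-2/d)\big(\beta-(D-d)y\big)+2y.$$
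This bound is affine in $y$. It equals $\beta d/D$ at $y=\beta/D$, and $2+(1-2/d)(\beta+d-D)$ at $y=1$. The latter value is attained by $F$ at $x=(\beta+d-D)/d$, $y=1$. ∎

**Proof of Corollary 1.** For an environment in the class,
$$M_{t,h}\le Q^2\min\{\gamma^{-dt},\ \gamma^{(D-d)h-\beta H}\}.$$
Lemma 8 at the point $(t/H,h/H)$ then gives
$$C_H(p,b)\le Q^2\gamma^{-\rho H}. \tag{7}$$
Take the largest $H$ with $cL^8Q^2\gamma^{-\rho H}\le n$. For large $n$ we have $1\le H\le L$, and Theorem 1 gives the upper bound.

For the lower bound, fix $H\ge1$. Use the profile with $p_s=\gamma^{(D-d)s}$ for $0\le s<H$ and $p_s=\gamma^{\beta s}$ for $s\ge H$. Since $Q\ge K^{k+2}$, the class contains $\mathcal E(p,b)$. For $t\le h<H$,
$$M_{t,h}=\min\{\gamma^{-dt},\ \gamma^{(D-d)h-\beta H}\}.$$

Let $(x,y)$ maximise $F$, and take $t=\lfloor x(H-1)\rfloor$ and $h=\lfloor y(H-1)\rfloor$. Since $F$ is Lipschitz, $C_H(p,b)\ge c'\gamma^{-\rho H}$ for some $c'>0$ that does not depend on $H$. Apply Theorem 2 with the smallest $H\ge 1$ such that $c'\gamma^{-\rho H}\ge4n$. ∎

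**Proof of Corollary 2.** Let $d'=\min(d+\eta,D)$ and $\beta'=\min(D-d+\eta,D)$. By continuity, we can choose $\eta>0$ so that $\rho(d',\beta')\le\rho^*+\delta/3$.

By the definition of $\kappa$, there is $Q\ge1$ with $p_h\le Q\gamma^{(D-d')h}$ for all $h\ge0$, and $p_H\ge\gamma^{\beta'H}$ for infinitely many $H$. The derivation of (7) uses the lower bound on the profile only at $H$. So for these $H$,
$$C_H(p,b)\le Q^2\gamma^{-(\rho^*+\delta/3)H}.$$

Set $n=\lceil\gamma^{-(\rho^*+2\delta/3)H}\rceil$. When such an $H$ is large, Theorem 1 applies and gives $\mathbb E R_n\le12w_H\le n^{-1/(\rho^*+\delta)}$. ∎

## B Proof of Proposition 1

Keep $\ell_s$ from Section 6.1. Run the planner on the noiseless environment with reward $0$ at depth one and
$$\mu(\alpha y)=\tfrac14\mathbf 1\{y_{1:\ell_s}=0^{\ell_s}\}\qquad(\alpha\in A,\ y\in A^s,\ s\ge1).$$

Fix $\alpha\ne\hat a_1$. Let $Z$ be the set of $y\in A^H$ beginning with $0^{\ell_H}$ such that no queried node begins with $\alpha y$. Since $n\le K^{H-\ell_H}/2$, the set $ZA^\infty$ fills at least half of the cylinder $0^{\ell_H}A^\infty$. Choosing the densest child repeatedly, we extend $0^{\ell_H}$ to $z\in A^\infty$ such that $ZA^\infty$ fills at least half of $z_{1:j}A^\infty$ for every $j\ge\ell_H$.

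For $s\ge H$ and $y\in A^s$ with $y_{1:H}\in Z$, redefine
$$\mu(\alpha y)=\tfrac14\mathbf 1\{y_{1:\ell_s}=z_{1:\ell_s}\}+\tfrac18\mathbf 1\{s=H\}.$$
No queried reward changes, so the recommendation does not change. By compactness, some sequence in $\alpha ZA^\infty$ collects the reward $1/4$ for every $s\ge 1$. Hence $r_n=\gamma^{H+1}/8$.

It remains to check the profile. Let $\tau$ be the first $s\ge1$ at which a sequence misses the reward $1/4$. Then $\Delta=w_\tau/4$ on $\alpha ZA^\infty$, and $\Delta=w_\tau/4+\gamma^{H+1}/8$ elsewhere. Let $\lambda$ be $\tau$ and $\min(\tau,H)$ respectively.

For $s<H$ we have $U\{\lambda>s\}=K^{-\ell_s}$. For $s\ge H$ this measure lies between $K^{-\ell_s-1}/2$ and $K^{-\ell_s-1}$. Lemma 5 shows that the environment belongs to $\mathcal E(p,0)$. ∎

## C Proof of Proposition 2

Let $\ell_s=\lfloor\beta s/D\rfloor$. Choose depths $H_1<H_2<\cdots$, and set $t_i=\ell_{H_i}$ and $j_i=\ell_{t_i}$. Let the depths grow fast enough that $j_{i+1}>H_i$. For $z\in A^\infty$, define
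$$G_s=\begin{cases}z_{1:t_i}A^\infty\ \cup\ z_{1:j_i}0^{\ell_s-j_i}A^\infty&\text{if }t_i<s\le H_i\text{ for some }i,\\ z_{1:\ell_s}A^\infty&\text{otherwise.}\end{cases}$$

These sets decrease with $s$ and contain $z$, and membership in $G_s$ depends only on the first $s$ actions. Use the noiseless rewards $\mu(x_{1:s})=\mathbf 1\{x\in G_s\}$. Then $\{\Delta\le w_s\}=G_s$. Its measure lies between $K^{-\ell_s}$ and $2K^{-\ell_s}$, so the profile is as stated for every $z$.

Now draw $z$ from $U$. For large $i$, give the planner the budget $n_i=\lfloor K^{t_i-j_i}/2\rfloor-1$, and condition on $z_{1:j_i}$ and on the planner's internal randomness. The rewards at depths $s\le t_i$ are then determined. At a deeper node that does not begin with $z_{1:t_i}$, the reward is also known: it is the indicator of $z_{1:j_i}0^{\ell_s-j_i}A^\infty$ for $s\le H_i$, and zero for $s>H_i$.

Run the planner with these answers, and extend its plan by zeros. Its queries and its extended plan begin with at most $n_i+1$ words of length $t_i$. With probability at least $1/2$, the word $z_{1:t_i}$ is not among them. In that case the simulated run is the true run, and the extended plan lies outside $G_{H_i+1}$. Hence $R_{n_i}\ge w_{H_i}$.

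By the reverse Fatou lemma, some fixed $z$ has $\limsup_i P_z(R_{n_i}\ge w_{H_i})\ge1/2$. Finally, $t_i-j_i=\beta dH_i/D^2+O(1)$, so $n_i$ is of order $\gamma^{-\beta dH_i/D}$. Thus $w_{H_i}$ is of order $n_i^{-(1/d+1/\beta)}$, which proves the claim. ∎
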